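\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\Wb}{\mathbf{W}}
\newcommand{\ca}{\operatorname{cross-attn}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{definition}{Definition}
\newtheorem{theo}{Theorem}[section]
\newtheorem{obs}[theo]{Observation}

\title{The label is in the numerator: a short proof of the advantage of cross-attention over linear pooling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Dukler et al.\ that cross-attention can classify samples in which one informative token is hidden among Gaussian noise, while every fixed pooled linear classifier fails with at least an explicit probability. The original proof shows that the attention weights of a positive sample concentrate on its informative token, and then bounds the contribution of the other tokens. Our proof estimates no attention weights. The prediction is the sign of a sum $\sum_j u_je^{u_j}$ whose terms all exceed $-1$, so one large term decides it, whatever the noise. We recover both parts of the theorem with their original constants and with explicit, finite parameters.
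\end{abstract}

\section{Introduction}
A classifier attached to a frozen network has to reduce a set of tokens to one prediction. Averaging is the usual choice, but it dilutes information that is carried by a single token. Dukler et al.~\cite{inca} use cross-attention instead, and support their InCA adapter with a separation theorem \cite[Theorem D.1]{inca}. For $n$ samples of $T$ tokens in $\RR^d$, a margin of order $\sqrt{\log(nT)/d}$ is enough for cross-attention, whereas linear pooling must overcome noise of order $\sqrt{T/d}$.

The longest part of their proof concerns the positive samples. It bounds all noise projections from both sides, deduces that the informative token has attention weight at least $1-\epsilon$, bounds the remaining weights, and recombines these estimates for a suitable $\epsilon$. These steps control the value of the attention output, although the theorem concerns only its sign. The softmax denominator has no effect on the sign, and the numerator can be bounded term by term.

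This note contributes the following.
\begin{itemize}
\item We replace the concentration argument by the inequality $ue^u>-1$. Positive samples are then classified correctly for every value of the noise.
\item We prove the full theorem without citing any outside estimate. The two Gaussian tail bounds that it needs come from one classical integral.
\item We note that the same argument lowers the constant in the margin assumption from $32$ to $8$.
\end{itemize}
Sec.~\ref{sec:related} credits earlier work and Sec.~\ref{sec:method} describes the classifier. The theorem is stated and proved in Sec.~\ref{sec:theory}, and Sec.~\ref{sec:discussion} compares the two proofs. The improved constant is in Appendix~\ref{sec:further}.

\section{Related works}\label{sec:related}
\paragraph{Attention versus linear pooling}
The closest work is \cite{inca}, which contains the only earlier proof of this theorem that we know of. We keep its choice of a query and a readout along the max-margin direction, its threshold at a quarter of the margin, and the idea of its treatment of negative samples. Our argument for the linear model is also essentially the one given there. Oymak et al.~\cite{oymak} and Barnfield, Cui and Lu~\cite{barnfield} prove related separations for other data models. The latter show that, for long sequences, attention succeeds at a signal strength of order $\sqrt{\log T}$, while linear classifiers need order $\sqrt T$.

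\paragraph{Multiple-instance learning}
Labeling a set positive when one of its members is positive is the standard rule of multiple-instance learning \cite{dietterich}. Ilse et al.~\cite{ilse} apply attention to that problem, and McFee et al.~\cite{mcfee} use softmax-weighted averages to interpolate between mean and max pooling. We view the classifier of \cite{inca} as an implementation of this rule.

\paragraph{Softmax and Gaussian estimates}
Our tools are known. Absorbing an affine readout into the token values and clearing the attention denominator are used in work on expressivity \cite{opazo,viswanathan}. The boundedness of $ue^{-u}$ from above is a familiar step in estimates for softmax averages; see for example \cite[Appendix A]{whitehouse}. The Gaussian tail bounds are Gordon's \cite{gordon} and their derivation below is standard; see \cite{duembgen} for a survey. What we add is the use of the first two tools to remove the concentration argument from the proof.

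\section{Method}\label{sec:method}
For an input $\xb=[x^1,\dots,x^T]\in\RR^{d\times T}$, single-head cross-attention with a query $q\in\RR^d$ computes
\[
\ca(\xb,q)=\frac{\sum_{j} e^{\ip{\Wb_q q}{\Wb_k x^j}}\,\Wb_v x^j}{\sum_{j} e^{\ip{\Wb_q q}{\Wb_k x^j}}}\in\RR^d .
\]
The cross-attention and linear classifiers compared in \cite{inca} are
\[
f(\xb)=\sign\Big(\sum_{l}\ca(\xb,q)_l+b\Big),
\qquad
g(\xb;w,b)=\sign\Big(\sum_{j=1}^T\ip{w}{x^j}+b\Big),
\]
where $l$ runs over the output coordinates. The convention for $\sign(0)$ will not matter.

\paragraph{Tied head}
Given $q$ and $b$, take $\Wb_q=\Wb_k=I$, and let $\Wb_v$ have first row $q^\top$ and all other rows zero.\footnote{If the attention logits are divided by $\sqrt d$, take $\Wb_q=\sqrt d\,I$.} We call this classifier the \emph{tied head}, and call $u_j=\ip{q}{x^j}+b$ the \emph{score} of token $j$. The softmax weights sum to one and do not change when $b$ is added to every logit. Hence
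\begin{equation}\label{eq:numerator}
f(\xb)=\sign\bigg(\frac{\sum_j u_je^{u_j}}{\sum_j e^{u_j}}\bigg)=\sign\Big(\sum_{j=1}^T u_je^{u_j}\Big).
\end{equation}

\section{Theoretical Analysis}\label{sec:theory}
We first recall the data model of \cite{inca}.

\begin{definition}[Token-separable dataset with Gaussian noise]\label{def:ts}
Let $\calD=\{(\xb_i,y_i)\}_{i=1}^n$, where $\xb_i\in\RR^{d\times T}$, $T\ge2$, and both labels $y_i=\pm1$ occur. Each sample has a separating token $z_i=x_i^{j_i}$ at an arbitrary position $j_i$. The dataset is token-separable if its margin
\begin{equation}\label{eq:margin}
c=\max_{\|w\|_2=1,\;b\in\RR}\ \min_i\ y_i\big(\ip{w}{z_i}+b\big)
\end{equation}
is positive, and $(w_\calD,b_\calD)$ denotes a maximizer. The $y_i$, $j_i$ and $z_i$ are held fixed. All other tokens are independent $N(0,I/d)$ noise vectors.
\end{definition}

A classifier \emph{separates} $\calD$ if it labels all $n$ samples correctly. Probabilities are over the noise, as in the proof in \cite{inca}. That paper also takes the $z_i$ to be normalized, which we do not need.

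\begin{theo}[{Dukler et al.~\cite[Theorem D.1]{inca}}]\label{thm:main}
Let $\calD$ be as in Definition~\ref{def:ts}, let $0<\delta<1$, and suppose that
\begin{equation}\label{eq:hyp}
c\ \ge\ \max\bigg(\sqrt{\frac{32}{d}\log\frac{2nT}{\delta}},\ 2|b_\calD|\bigg).
\end{equation}
\begin{enumerate}
\item[(A)] Some cross-attention classifier $f$, whose parameters do not depend on the noise, separates $\calD$ with probability at least $1-\delta$.
\item[(B)] For every fixed $(w,b)$, the probability that $g(\,\cdot\,;w,b)$ does not separate $\calD$ is at least
\[
\frac{1}{\sqrt{2\pi}}\,\frac{s}{s^2+1}\,e^{-s^2/2},
\qquad\text{where } s=c\sqrt{\frac{d}{T-1}} .
\]
\end{enumerate}
\end{theo}

The proof rests on two observations. Throughout, $\lambda=1+\log T$.

\begin{obs}[One token decides]\label{obs:sign}
The tied head predicts $-1$ if all scores are negative, and $+1$ if some score is at least $\lambda$.
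\end{obs}
\begin{proof}
In the first case every term of the last sum in \eqref{eq:numerator} is negative. In the second case one term is at least $\lambda e^\lambda>T$. Each of the other $T-1$ terms exceeds $-1$, because $e^{-u}>-u$ gives $ue^u>-1$ for all real $u$. So the sum is positive.
\end{proof}

\begin{obs}[Gaussian tails \cite{gordon}]\label{obs:tail}
Let $\varphi(r)=e^{-r^2/2}/\sqrt{2\pi}$ and $Q(r)=\int_r^\infty\varphi(t)\,dt$. For $r>0$,
\[
\frac{r}{r^2+1}\,\varphi(r)\ \le\ Q(r)\ \le\ \frac{\varphi(r)}{r}.
\]
\end{obs}
\begin{proof}
The derivative of $-\varphi(t)/t$ is $(1+t^{-2})\varphi(t)$. Thus $\varphi(r)/r=\int_r^\infty(1+t^{-2})\varphi(t)\,dt$, which lies between $Q(r)$ and $(1+r^{-2})Q(r)$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}

\paragraph{(A) Positive result for cross-attention}
Use the tied head with $q=(4\lambda/c)\,w_\calD$ and $b=-\lambda$, so that a token $x$ has score
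\[
\frac{4\lambda}{c}\Big(\ip{w_\calD}{x}-\frac c4\Big).
\]
By \eqref{eq:margin} and \eqref{eq:hyp}, $y_i\ip{w_\calD}{z_i}\ge c-|b_\calD|\ge c/2$. The score of $z_i$ is therefore at least $\lambda$ if $y_i=1$, and negative if $y_i=-1$. By Observation~\ref{obs:sign}, $f$ separates $\calD$ unless some noise token of a negative sample has a nonnegative score.

For a noise token $x$ we have $\ip{w_\calD}{x}\sim N(0,1/d)$, so its score is nonnegative with probability $Q(r)$, where $r=c\sqrt d/4$. By \eqref{eq:hyp}, $r^2\ge2\log(2nT/\delta)>1$, and Observation~\ref{obs:tail} gives $Q(r)\le e^{-r^2/2}\le\delta/(2nT)$. There are fewer than $nT$ noise tokens, so $f$ fails with probability at most $\delta/2$.

\paragraph{(B) Negative result for linear pooling}
If $w=0$, then $g$ is constant and fails because both labels occur. Otherwise, divide $(w,b)$ by $\|w\|_2$, which leaves $g$ unchanged and makes $w$ a unit vector. By \eqref{eq:margin}, some index $i$, not depending on the noise, has $y_i(\ip{w}{z_i}+b)\le c$. The $T-1$ noise projections of this sample are independent $N(0,1/d)$ variables, so
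\[
y_i\Big(\sum_{j=1}^T\ip{w}{x_i^j}+b\Big)\ \le\ c+y_i\sum_{j\ne j_i}\ip{w}{x_i^j}\ =\ c+\sqrt{\frac{T-1}{d}}\,Z,
\qquad Z\sim N(0,1).
\]
The sample is misclassified whenever $Z<-s$. By Observation~\ref{obs:tail}, this event has probability $Q(s)\ge\frac{s}{s^2+1}\varphi(s)$. \qed

\section{Discussion}\label{sec:discussion}
Up to a positive rescaling of the output, our classifier differs from that of \cite{inca} only in the length of the query. Ours is $(4/c)\log(eT)$, and theirs is the slightly larger $(4/c)\log(T/\epsilon)$ with $\epsilon<1/3$. The simplification therefore comes from the analysis, and requires neither a stronger model nor a hard-attention limit.

Observation~\ref{obs:sign} replaces four steps of the original proof: the two-sided control of the noise, the estimates of the attention weights, the choice of $\epsilon$, and the recombination of signal and noise. It also explains why they can be dropped. A noise token can take much attention from a positive separating token only if it has a high score itself, and then it supports the same prediction. Randomness matters only for false positives, and a one-sided union bound handles those.

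Part (B) follows \cite{inca}, with two small repairs. We select the worst sample using the bias $b$ of the classifier under consideration, where the original uses $b_\calD$, and we cover the case $w=0$.

{\small
\begin{thebibliography}{11}

\bibitem{barnfield}
Nicholas Barnfield, Hugo Cui, and Yue M. Lu.
\newblock High-dimensional analysis of single-layer attention for sparse-token classification.
\newblock arXiv:2509.25153, 2025.

\bibitem{dietterich}
Thomas G. Dietterich, Richard H. Lathrop, and Tom\'as Lozano-P\'erez.
\newblock Solving the multiple instance problem with axis-parallel rectangles.
\newblock {\em Artificial Intelligence}, 89:31--71, 1997.

\bibitem{inca}
Yonatan Dukler, Alessandro Achille, Hao Yang, Benjamin Bowman, Varsha Vivek, Luca Zancato, Avinash Ravichandran, Charless Fowlkes, Ashwin Swaminathan, and Stefano Soatto.
\newblock Your representations are in the network: composable and parallel adaptation for large scale models.
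\newblock In {\em NeurIPS}, 2023. arXiv:2303.04105.

\bibitem{duembgen}
Lutz D\"umbgen.
\newblock Bounding standard Gaussian tail probabilities.
\newblock arXiv:1012.2063, 2010.

\bibitem{gordon}
Robert D. Gordon.
\newblock Values of Mills' ratio of area to bounding ordinate and of the normal probability integral for large values of the argument.
\newblock {\em Annals of Mathematical Statistics}, 12(3):364--366, 1941.

\bibitem{ilse}
Maximilian Ilse, Jakub M. Tomczak, and Max Welling.
\newblock Attention-based deep multiple instance learning.
\newblock In {\em ICML}, 2018. arXiv:1802.04712.

\bibitem{mcfee}
Brian McFee, Justin Salamon, and Juan Pablo Bello.
\newblock Adaptive pooling operators for weakly labeled sound event detection.
\newblock arXiv:1804.10070, 2018.

\bibitem{opazo}
Vicente Opazo.
\newblock Three tokens force exponential feature rank in nonnegative kernel attention.
\newblock arXiv:2608.11427, 2026.

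\bibitem{oymak}
Samet Oymak, Ankit Singh Rawat, Mahdi Soltanolkotabi, and Christos Thrampoulidis.
\newblock On the role of attention in prompt-tuning.
\newblock In {\em ICML}, 2023. arXiv:2306.03435.

\bibitem{viswanathan}
Karthik Viswanathan, Plamen Dimitrov, Stefano Rocca, and Sarayu Sirikonda.
\newblock Formally verified autoresearch for analyzing the expressivity of multi-head attention.
\newblock arXiv:2610.25341, 2026.

\bibitem{whitehouse}
Justin Whitehouse, Qizhao Chen, Morgane Austern, and Vasilis Syrgkanis.
\newblock Inference on optimal policy values and other irregular functionals via softmax smoothing.
\newblock arXiv:2507.11780, 2025.

\end{thebibliography}
}

\appendix
\section{Further Results}\label{sec:further}
Positive samples place no condition on the noise, so the threshold can be moved from $c/4$ towards $c/2$ at the cost of a longer query. This halves the first term of the margin requirement.

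\begin{obs}[A smaller margin suffices]
Theorem~\ref{thm:main} remains true with $8$ in place of $32$ in \eqref{eq:hyp}.
\end{obs}
\begin{proof}
The proof of (B) did not use \eqref{eq:hyp}. For (A), put $r=\sqrt{2\log(nT/\delta)}>1$ and $\theta=r/\sqrt d$. The weakened assumption gives $\theta<c/2$. Use the tied head with $q=t\,w_\calD$ and $b=-t\theta$, where $t=\lambda/(c/2-\theta)$. Since $y_i\ip{w_\calD}{z_i}\ge c/2$, the score of $z_i$ is again at least $\lambda$ if $y_i=1$ and negative if $y_i=-1$. A noise token has a nonnegative score with probability $Q(r)\le e^{-r^2/2}=\delta/(nT)$. Observation~\ref{obs:sign} and a union bound finish the proof.
\end{proof}

\end{document}
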